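\documentclass[10pt]{article}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\title{Traffic Jams in Jacobi Descent:\\ The Worst-Case Rate of the Slow Dynamics of ZO-JADE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order multi-agent method ZO-JADE divides a gradient estimate by an estimate of the diagonal of the Hessian. Its slow dynamics is the Jacobi flow. We study this flow on smooth strongly convex costs with condition number $\kappa$ whose Hessian is everywhere within a factor $1\pm\delta$ of its diagonal, $0<\delta\le1$. In dimension $d\ge\min\{\delta^2\kappa,\ \delta^{-2}\log^2\kappa\}$, we prove that the worst-case time to reduce the optimality gap to a fraction $\eta\le1/2$ of its initial value is
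\[
\Theta\big(\log\kappa+(1+\delta^2\kappa)\log(1/\eta)\big).
\]
In these dimensions, any fixed $\delta>0$ is therefore as bad, up to a constant, as having no diagonal structure. In every dimension we obtain a lower bound of order $\delta^2\kappa^{1-O(1/(\delta\sqrt d))}\log(1/\eta)$. With one more coordinate and a small enough finite-difference radius, this bound divided by the step size applies to the iterations of ZO-JADE, for every network and step size. Finally, for large $\delta^2\sqrt\kappa$ and small $\eta$, we give an explicit cost in two variables on which ZO-JADE needs $\Omega(\delta^2\kappa^{3/2}\log(1/\eta))$ iterations for all steps up to $1/\kappa$ and all radii up to an explicit threshold.
\end{abstract}

\section{Introduction}

A central-difference gradient in $\R^d$ costs $2d$ function values, and one further value gives the diagonal of the Hessian. Maritan and Schenato \cite{zojade} used this observation to design ZO-JADE, a zeroth-order relative of the Jacobi version of Newton--Raphson consensus \cite{nrc}. Their analysis separates a fast consensus dynamics from a slow optimization dynamics. They state semi-global exponential convergence and remark that the argument gives no explicit rate. Here we ask what rate could be proved.

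For a small step and a small finite-difference radius, the slow dynamics is the \emph{Jacobi flow} $\dot x_k=-\partial_kf/\partial_{kk}f$. On a quadratic, its speed depends only on the spectrum of the Hessian rescaled to unit diagonal. On a separable cost it is the Newton flow, along which the gradient decays at unit exponential rate however much the curvature varies. These two cases suggest that the flow is fast, with at most a logarithmic dependence on the condition number $\kappa$, whenever the rescaled Hessian is within a small $\delta$ of the identity at every point.

Earlier work leaves this question open. The quality of Jacobi scaling for a single matrix is well understood \cite{sluis,jambulapati}, and nonlinear Jacobi iterations contract under diagonal dominance with fixed weights \cite{bt}. Newton methods with a spectrally approximate Hessian have local rates independent of $\kappa$ \cite{roosta}. Their fast global rates rely on a bound on the variation of the Hessian, such as self-concordance and its generalizations \cite{pilanci,marteau,semenov} or Hessian stability \cite{ksj}. With only smoothness and strong convexity, the usual guarantee is a contraction $1-\Omega(\epsilon/\kappa)$ for steps $\epsilon=O(1/\kappa)$ \cite{roosta,ksj}. On the negative side, the slow examples for Newton's method in \cite{cgt,ksj} concern discrete steps, and in the quadratic examples of \cite{jambulapati} the rescaled Hessian is itself ill conditioned.

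We show that the suggested conclusion is false, and we find the correct rate.
\begin{enumerate}
\item In every dimension the flow reaches relative accuracy $\eta$ in time $O(\log\kappa+(1+\delta^2\kappa)\log(1/\eta))$. This is tight in $\kappa$, $\delta$ and $\eta$ once $d\ge\min\{\delta^2\kappa,\delta^{-2}\log^2\kappa\}$ (Theorem~\ref{thm:main}). In these dimensions, a uniform exponential rate independent of $\kappa$ holds exactly when $\delta=O(\kappa^{-1/2})$.
\item For fixed $d$ and $\delta$, the exponent of $\kappa$ is at least $1-O(1/(\delta\sqrt d))$. With one more coordinate and a small enough radius, the lower bounds on the rate extend to ZO-JADE with any step size (Corollary~\ref{cor:steps}).
\item In the plane, if $\delta^2\sqrt\kappa$ is large and $\eta$ is small, an explicit cost slows ZO-JADE by a factor of order $\delta^2\sqrt\kappa$. This holds for a whole square of starting points, all steps $\epsilon\le1/\kappa$ and an explicit range of radii (Theorem~\ref{thm:plane}).
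\end{enumerate}
These bounds concern Jacobi descent and are not oracle lower bounds. The hard costs for (i) and (ii) can be taken arbitrarily close to $\frac12\|x\|^2$ in value and gradient, so it is the curvature information that causes the delay.

The upper bound uses a Bregman distance as a Lyapunov function, a standard tool for Hessian gradient flows \cite{abb}. The lower bound nests perturbations at finer and finer scales, an idea borrowed from convex integration \cite{ms}. The extension to large steps prescribes derivatives at the iterates, as in \cite{cgt}. All proofs are included, and we have not optimized the constants.

\textit{Notation}: We write $e_k$ for the coordinate vectors, $\one$ for their sum, and $\sigma(x)=\one^Tx$. The symbols $\odot$ and $\oslash$ are the entrywise product and quotient. Symmetric matrices are compared as quadratic forms. A \emph{diagonal field} is any map $\Lambda$ from $\R^d$ to the nonnegative diagonal matrices, and $\Lambda_k$ is its $k$-th entry. For a cost $f$ with minimizer $x^\star$, we put $H=\nabla^2f$ and $E=f-f(x^\star)$, and we let $D$ be the diagonal part of $H$.

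\section{Problem Formulation}

A network of $n$ agents minimizes $f=\frac1n\sum_if_i$ using a doubly stochastic mixing matrix $P=(p_{ij})$. Fix $\kappa\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$. Let $\cF_d(\kappa,\delta)$ be the set of costs $f:\R^d\to\R$ that satisfy the following two assumptions. The first implies the assumption on the cost in \cite{zojade}.

\begin{assumption}[Smoothness and conditioning]\label{as:smooth}
The cost is $C^\infty$ with bounded third and fourth derivatives, and $mI\le H(x)\le\kappa mI$ for some $m>0$ and all $x$.
\end{assumption}

\begin{assumption}[Nearly diagonal Hessian]\label{as:diag}
For all $x$, $(1-\delta)D(x)\le H(x)\le(1+\delta)D(x)$.
\end{assumption}

The Jacobi flow is
\begin{equation}\label{eq:flow}
\dot x=-D(x)^{-1}\nabla f(x),\qquad x(0)=x_0\ne x^\star .
\end{equation}
Let $T(f,x_0,\eta)$ be the first time at which $E\le\eta E(x_0)$. The quantity we study is
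\[
T_d(\kappa,\delta,\eta)=\sup\{T(f,x_0,\eta):\ f\in\cF_d(\kappa,\delta),\ x_0\ne x^\star\}.
\]
It is nondecreasing in $d$, since we may add a term $mx_{d+1}^2/2$ and start the new coordinate at zero. Assumption~\ref{as:smooth} alone gives $\dot E=-\nabla f^TD^{-1}\nabla f\le-2E/\kappa$, and hence the baseline
\begin{equation}\label{eq:baseline}
T(f,x_0,\eta)\le\tfrac\kappa2\log(1/\eta).
\end{equation}

\section{Zeroth-order Oracles}

For a radius $\mu>0$, the estimators of \cite{zojade} have entries
\[
[\hat\nabla f(x)]_k=\frac{f(x+\mu e_k)-f(x-\mu e_k)}{2\mu},\qquad
[\hat\nabla^2f(x)]_k=\frac{f(x+\mu e_k)-2f(x)+f(x-\mu e_k)}{\mu^2}.
\]
These are weighted averages of $\partial_kf$ and $\partial_{kk}f$ over $[x-\mu e_k,x+\mu e_k]$. Given a step $\epsilon\in(0,1)$, ZO-JADE starts $g_i,h_i,y_i,z_i$ at zero and iterates
\begin{align*}
h_i(t)&=\hat\nabla^2f_i(x_i(t-1)), & g_i(t)&=h_i(t)\odot x_i(t-1)-\hat\nabla f_i(x_i(t-1)),\\
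z_i(t)&=\textstyle\sum_jp_{ij}[z_j(t-1)+h_j(t)-h_j(t-1)], & y_i(t)&=\textstyle\sum_jp_{ij}[y_j(t-1)+g_j(t)-g_j(t-1)],
\end{align*}
\[
x_i(t)=(1-\epsilon)\textstyle\sum_jp_{ij}x_j(t-1)+\epsilon\,y_i(t)\oslash z_i(t).
\]
In all our examples every agent has the cost $f$ and the starting point $x_0$, so no delay can be attributed to the network.

\begin{lemma}\label{lem:reduction}
Let $f$ satisfy Assumption~\ref{as:smooth}, and let $f_i=f$ and $x_i(0)=x_0\neq x^\star$ for all $i$. For every $P$, all agents follow
\begin{equation}\label{eq:iter}
x(t+1)=x(t)-\epsilon\,\hat\nabla f(x(t))\oslash\hat\nabla^2f(x(t)).
\end{equation}
Let $N$ be the first $t$ with $E(x(t))\le\eta E(x_0)$, or $\infty$ if there is none. Then $\epsilon N\to T(f,x_0,\eta)$ as $(\epsilon,\mu)\to0$.
\end{lemma}

\begin{proof}
Since $P\one=\one$, induction shows that the agents agree and that $y_i=g_i$ and $z_i=h_i$. The entries of $h_i(t)$ are at least $m$ for $t\ge1$, and \eqref{eq:iter} follows. This is Euler's method for a vector field that converges locally uniformly, as $\mu\to0$, to the smooth field in \eqref{eq:flow}. By Gronwall's inequality the iterates approach the flow uniformly on bounded time intervals. The hitting times converge because $E$ strictly decreases along the flow.
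\end{proof}

Each agent uses $(2d+1)N$ function values in these $N$ iterations.

\section{Proposed construction}

We first describe the idea informally. Add to a cost a very thin layer of curvature $K$ around the hyperplane $x_k=\nu x_j+b$. The gradient hardly changes, but inside the layer the flow moves $x_k$ at a speed of order $1/K$. If $x_j$ moves at unit speed and $\nu$ is a large enough multiple of $1/K$, then the layer recedes faster than $x_k$ can cross it. So $x_k$ is held back for as long as $x_j$ moves, however thin the layer is. One coordinate can hold back all the others, at the price of relative off-diagonal terms of size $\nu\sqrt{dK}\approx\sqrt{d/K}$. We can thus force the coordinates to move one at a time, and this slows the flow by a factor $d\approx\delta^2K$.

To reduce the dimension we use layers in a second way. A layer may overtake $x_k$, which must then cross it again. Inside a layer we place finer layers with four times the curvature, and we repeat. When $\delta\sqrt d$ is large, almost all of the motion survives from one level to the next. The result is a path that is mostly travelled through very high curvature, although the average curvature is one. The first mechanism then forces the flow to follow this path.

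To make this precise, we say that $H$ is \emph{$\alpha$-close} to a diagonal field $\Lambda$ if $|v^T(H-\Lambda)v|\le\alpha v^T\Lambda v$ for all $x$ and $v$. For $\alpha<1$, testing with $v=e_k$ and using the triangle inequality gives
\begin{equation}\label{eq:close}
(1-\alpha)\Lambda\le D\le(1+\alpha)\Lambda,\qquad H\text{ is }\tfrac{2\alpha}{1-\alpha}\text{-close to }D.
\end{equation}

\begin{lemma}[Thin layers]\label{lem:layer}
Fix an index $j$, numbers $\nu,\beta\in(0,1)$ and $K,\ell>0$ with $\nu^2dK\le\beta^2\ell$, a cutoff $\chi\in C_c^\infty(\R^d;[0,1])$, and affine functions $\xi_k(x)=x_k-\nu x_j-b_k$ for $k\ne j$. For every $\zeta>0$ there are a smooth function $F$ and a diagonal field $A\le KI$ with $A_j=0$, both zero outside $\operatorname{supp}\chi$, and a number $\zeta'>0$, such that:
\begin{enumerate}
\item $|F|\le\zeta$ and $\|\nabla F\|\le\zeta$;
\item $A_k=0$ where $|\xi_k|\ge\zeta$, and $A_k=K$ where $\chi=1$ and $|\xi_k|\le\zeta'$;
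\item $|v^T(\nabla^2F-A)v|\le2\beta(\ell v_j^2+v^TAv)+\zeta\|v\|^2$ for all $x$ and $v$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:layers}. We call a vector $v$ with positive entries \emph{balanced} if $\min_kv_k\ge\sigma(v)/(2d)$. A polygonal path is balanced if all its edge vectors are. The \emph{length} of a segment $[p,p']$ is $\sigma(p'-p)$, and its \emph{slab} is the open set $\{x:\sigma(p)<\sigma(x)<\sigma(p')\}$. If the edge vectors of a path have positive entries, then distinct edges have disjoint slabs.

\section{Convergence analysis}

Our main tool says that the flow can be led along a balanced path so slowly that the travel times of the individual coordinates add up. It is proved in Appendix~\ref{app:steer}.

\begin{theorem}[One coordinate at a time]\label{thm:steer}
Let $d\ge2$ and $0<\beta\le1/60$. Let $f$ be smooth, let $H$ be $11\beta$-close to $D$, and let $\frac12I\le D\le MI$. Let $\Pi$ be a balanced path from $p$ to $p'$ on which $G=-\nabla f$ satisfies $0<G_k<2G_j$ for all $j,k$. Put
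\[
W=\int_\Pi\sum_{k=1}^d\frac{D_k}{G_k}\,dx_k,\qquad K=\frac{30dM}{\beta^2}.
\]
For every $\zeta>0$ there is a smooth $F$, compactly supported in the slab of $[p,p']$ and with $|F|,\|\nabla F\|\le\zeta$, such that:
\begin{enumerate}
\item the Hessian of $f+F$ is $14\beta$-close to a diagonal field $\Lambda$ with $D\le\Lambda\le D+KI$;
\item the Jacobi flow of $f+F$ from $p$ satisfies $\|x(\tau)-p'\|_\infty\le\zeta$ at some time $\tau\ge W/5$.
\end{enumerate}
\end{theorem}

The next lemma, proved in Appendix~\ref{app:nested}, provides paths with large $W$.

\begin{lemma}[Nested layers]\label{lem:nested}
Let $d\ge2$, $S\ge1$ and $r\ge0$ be integers, and let $0<\beta\le1/60$. If $r\ge1$, assume $\beta\sqrt d\ge16$ and put $q=1-8/(\beta\sqrt d)$. If $r=0$, put $q=1$. Let $p_s=-(3/4)^s\one$. For every $\zeta>0$ there are a balanced path $\Pi$ from $p_0$ to $p_S$ and a smooth $F$, compactly supported in the slab of $[p_0,p_S]$ and with $|F|,\|\nabla F\|\le\zeta$, such that $f=\frac12\|x\|^2+F$ and $\Pi$ satisfy the hypotheses of Theorem~\ref{thm:steer} with
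\[
D\ge\tfrac{11}{12}I,\qquad M=2\cdot4^r,\qquad W\ge Sd(4q)^r/18 .
\]
\end{lemma}

We can now state the main result. Define
\[
R=1+\min\{d,\delta^2\kappa\}+\delta^2\kappa^{\,1-960/(\delta\sqrt d)} .
\]

\begin{theorem}[Rate of the Jacobi flow]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $d\ge1$, $\kappa\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$,
\[
c\Big(\log\kappa+R\log\frac1\eta\Big)\le T_d(\kappa,\delta,\eta)\le\log(4\kappa)+(2+\delta^2\kappa)\log\frac3\eta .
\]
In particular, if $d\ge\min\{\delta^2\kappa,\delta^{-2}\log^2\kappa\}$, then, with absolute constants,
\[
T_d(\kappa,\delta,\eta)=\Theta\big(\log\kappa+(1+\delta^2\kappa)\log(1/\eta)\big).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $w=x-x^\star$ and $Q=\nabla f^Tw-E$, which is nonnegative by convexity. Along the flow, $\dot E=-\dot x^TD\dot x$ and
\[
\dot Q=w^TH\dot x=-(E+Q)+w^T(H-D)\dot x .
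\]
We have $w^TDw\le\kappa m\|w\|^2\le\kappa\nabla f^Tw=\kappa(E+Q)$. Assumption~\ref{as:diag} therefore gives
\[
|w^T(H-D)\dot x|\le\delta\sqrt{\kappa(E+Q)}\,\sqrt{-\dot E}\le\tfrac12(E+Q)-\tfrac12\delta^2\kappa\dot E .
\]
With $a=1+\delta^2\kappa/2$, it follows that
\begin{equation}\label{eq:lyap}
\dot Q+a\dot E\le-\tfrac12(E+Q).
\end{equation}
In particular $\dot Q+Q/2\le-a\dot E$, so $Q(\tau)\le e^{-\tau/2}Q(0)+aE(0)$. The bounds $\|\nabla f\|^2\le2\kappa mE$ and $\|w\|^2\le2E/m$ give $Q(0)\le2\sqrt\kappa\,E(0)$. Hence $V=Q+aE$ is at most $3aE(0)$ at time $\tau_1=\log(4\kappa)$. By \eqref{eq:lyap}, $\dot V\le-V/(2a)$. So for $\tau\ge\tau_1$,
\[
E(\tau)\le V(\tau)/a\le3E(0)\,e^{-(\tau-\tau_1)/(2a)},
\]
which proves the upper bound.

\emph{The hard costs.} Let $\beta=\delta/60$, $C_0=864000$ and $Y=\delta^2\kappa/C_0$. We claim that if $d$ and $r$ are as in Lemma~\ref{lem:nested} and $d4^r\le Y$, then
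\begin{equation}\label{eq:core}
T_d(\kappa,\delta,\eta)\ge\frac{d(4q)^r}{180}\log\frac1\eta .
\end{equation}
Apply Lemma~\ref{lem:nested} with $S=\lfloor\log_2(1/\eta)\rfloor\ge\frac12\log(1/\eta)$, and then apply Theorem~\ref{thm:steer}. Call the resulting cost $\tilde f$. Here $4K=C_0d4^r/\delta^2\le\kappa$. Since $14\beta\le1/4$,
\[
\tfrac12I\le\tfrac34\cdot\tfrac{11}{12}I\le\nabla^2\tilde f\le\tfrac54(M+K)I\le\tfrac\kappa2I .
\]
Assumption~\ref{as:diag} follows from \eqref{eq:close}, because $28\beta/(1-14\beta)\le\delta$. The difference $\tilde f-\frac12\|x\|^2$ is smooth, has compact support, and vanishes near the origin. Thus $\tilde f\in\cF_d(\kappa,\delta)$, and its minimum is $\tilde f(0)=0$.

At some time $\tau\ge Sd(4q)^r/90$, the flow from $p_0$ is within $\zeta$ of $p_S$ in each coordinate. As $\zeta\to0$, the relative gap at that time tends to $(9/16)^S>2^{-S}\ge\eta$. The gap is decreasing, so \eqref{eq:core} follows on taking $\zeta$ small.

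\emph{The three terms of $R$.} It suffices to prove a lower bound for each term separately. The cost $\frac12\|x\|^2$ gives $T_d\ge\frac12\log(1/\eta)$, which accounts for the first term.

For the second term, let $d'=\lfloor\min\{d,Y\}\rfloor$. If $d'\ge2$, use \eqref{eq:core} in dimension $d'$ with $r=0$. Otherwise the term is at most $2C_0$.

The third term is at most $1$ if $\delta\sqrt d<960$, and at most $C_0$ times the second term if $d\ge Y$. In the remaining case $\beta\sqrt d\ge16$, and we take $r=\lfloor\log_4(Y/d)\rfloor$. Then $Y/4\le d4^r\le Y$ and $4^r\le\kappa$. Since $1-y\ge4^{-y}$ on $[0,\frac12]$, we have $q^r\ge\kappa^{-480/(\delta\sqrt d)}$, and \eqref{eq:core} gives the required bound.

\emph{The term $\log\kappa$.} We may assume $\kappa\ge16$ and $d=1$. Let $f(0)=f'(0)=0$. Let $f''$ be smooth and nondecreasing, equal to $1$ on $(-\infty,1]$ and to $\kappa$ on $[1+1/\kappa,\infty)$. Start at the point where $f'=\sqrt\kappa/2$. The initial gap is at most $\frac12+\frac2\kappa+\frac18\le\frac34$. Along the flow $f'=e^{-\tau}\sqrt\kappa/2$. Hence the gap is at least $\frac12$ until time $\log(\sqrt\kappa/2)\ge\frac14\log\kappa$.

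Finally, if $d\ge\delta^2\kappa$, the second term of $R$ equals $\delta^2\kappa$. If $\delta\sqrt d\ge\log\kappa$, the third term is at least an absolute constant times $\delta^2\kappa$. This gives the last assertion.
\end{proof}

By Lemma~\ref{lem:reduction}, the theorem describes ZO-JADE with identical agents in the limit of small $\epsilon$ and $\mu$. One more coordinate removes the restriction on $\epsilon$ from the lower bound.

\begin{corollary}[Every step size]\label{cor:steps}
In the setting of Theorem~\ref{thm:main}, let $\kappa\ge4$. There are $f\in\cF_{d+1}(\kappa,\delta)$ and $\mu_0>0$ with the following property. For every $\epsilon\in(0,1)$ there is a common starting point from which ZO-JADE, on any network and with any $\mu\le\mu_0$, needs
\[
N\ge\frac{c'R}{\epsilon}\log\frac1\eta
\]
iterations. Here $c'>0$ is an absolute constant.
\end{corollary}

The proof is in Appendix~\ref{app:steps}.

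\begin{remark}
The estimate in \cite{zojade} has the form $C_r(1-\epsilon\gamma_r)^t$, with constants that may depend on the cost. Suppose one wants
\[
\|x(t)-x^\star\|^2\le C(1-\epsilon\gamma)^t\|x_0-x^\star\|^2
\]
for all small $\epsilon$ and $\mu$, with $C$ and $\gamma$ depending only on $d,\kappa,\delta$. Letting $\eta\to0$ in our examples shows that $\gamma=O(1/R)$. The bias of the estimators plays no role, since these examples are quadratic near $x^\star$. For fixed $\delta$ and $d\ge\delta^{-2}\log^2\kappa$, the baseline \eqref{eq:baseline} can be improved only by a constant factor.
\end{remark}

\begin{remark}
The costs behind \eqref{eq:core} satisfy $\|\nabla\tilde f(x)-x\|\le2\zeta$. A single gradient step of size one therefore lands within $2\zeta$ of the minimizer. These costs depend on $\eta$, and we do not quantify their higher derivatives or the threshold $\mu_0$. The rescaling $f\mapsto a^2f(\cdot/a)$ preserves $T$ and makes the third and fourth derivatives as small as desired, at the price of a distant starting point.
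\end{remark}

\begin{remark}
The upper bound cannot be proved with $\|\nabla f\|^2$, the Lyapunov function chosen in \cite{zojade} up to the estimation error. Take a planar quadratic with $H_{11}=K$, $H_{22}=1$ and $H_{12}=-\delta\sqrt K$, where $\delta<1$. At the point where $\nabla f=(1,1)$, the derivative of $\frac12\|\nabla f\|^2$ along the flow is $\delta(\sqrt K+1/\sqrt K)-2$. It is positive once $\delta\sqrt K\ge2$.
\end{remark}

\section{An explicit example in the plane}

The delay also occurs with two variables and explicit parameters, and it does not require a special starting point.

\begin{theorem}[Planar example]\label{thm:plane}
Let $\delta\in(0,1]$, $\delta^2\sqrt\kappa\ge1600$ and $0<\eta\le10^{-3}$. There is $f\in\cF_2(\kappa,\delta)$ on which ZO-JADE needs
\[
N\ge\frac{\delta^2\sqrt\kappa}{50000\,\epsilon}\log\frac1\eta
\]
iterations, for every network, every common starting point $x_0\in[2,3]^2$, every step $0<\epsilon\le1/\kappa$ and every radius $0<\mu\le\eta^{1/4}\kappa^{-3/2}$.
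\end{theorem}

\begin{proof}
\emph{The cost.} Put
\[
K=\frac\kappa3,\qquad b=\frac\delta4,\qquad s=\frac{\delta}{4\sqrt K},\qquad p=\frac{448}{\delta^2\sqrt K}\le\frac12,\qquad J=\Big\lfloor\frac{\log(1/\eta)}{8p}\Big\rfloor .
\]
Define levels $u_i=(1-p)^i$ for $0\le i\le J$. Then $J\ge\log(1/\eta)/(16p)$ and $u_J\ge e^{-2pJ}\ge\eta^{1/4}$. In particular $\mu\le u_JK^{-3/2}$. Let $\Delta(u)=\min_i|u/u_i-1|$. Choose a smooth $\varphi$ with $\varphi(0)=\varphi'(0)=0$, $1\le\varphi''\le K$, and
\begin{align*}
\varphi''&=K\ \text{ if }\Delta\le3K^{-3/2}, & \varphi''&\ge\sqrt K\ \text{ if }\Delta\le3/K,\\
\varphi''&\le\sqrt K\ \text{ if }\Delta\ge4K^{-3/2}, & \varphi''&=1\ \text{ if }\Delta\ge4/K .
\end{align*}
Level $i$ contributes at most $16u_i/\sqrt K$ to the integral of $\varphi''-1$. Only levels with $u_i\le2u$ affect $\varphi'(u)$, and their sum is at most $2u/p$. Hence $u\le\varphi'(u)\le2u$ for $u\ge0$. The cost is
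\[
f(x)=\varphi(u)+\tfrac12w^2,\qquad u=x_1-sx_2,\qquad w=x_2-bx_1 .
\]
The map $x\mapsto(u,w)$ has singular values in $[\frac34,\frac54]$, so the condition number is at most $25K/9\le\kappa$. Moreover,
\[
\frac{|H_{12}|}{\sqrt{H_{11}H_{22}}}=\frac{s\varphi''+b}{\sqrt{(\varphi''+b^2)(1+s^2\varphi'')}}\le s\sqrt K+b\le\delta .
\]
Thus $f\in\cF_2(\kappa,\delta)$, and its minimum is $f(0)=0$.

\emph{Both coordinates decrease.} Let $\hat g=\hat\nabla f$ and $\hat D=\hat\nabla^2f$, and let $\langle\cdot\rangle_a$ denote the mean over $[u-a,u+a]$. Then
\[
\hat g_1=\langle\varphi'\rangle_\mu-bw,\qquad \hat g_2=w-s\langle\varphi'\rangle_{s\mu}.
\]
Also $1\le\hat D_2\le2$, and $\hat D_1-b^2$ is a weighted mean of $\varphi''$ over $[u-\mu,u+\mu]$. Differentiation gives, everywhere,
\[
\partial_1\hat g_1\le K+1,\qquad\partial_2\hat g_1\le0,\qquad\partial_1\hat g_2\le-b,\qquad\partial_2\hat g_2\le2 .
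\]
If $\hat g(t)\ge0$, a step of \eqref{eq:iter} does not increase either coordinate, and therefore
\begin{equation}\label{eq:pump}
\begin{aligned}
\hat g_1(t+1)&\ge(1-\epsilon(K+1))\,\hat g_1(t)\ge0,\\
\hat g_2(t+1)&\ge(1-2\epsilon)\,\hat g_2(t)+b\,(x_1(t)-x_1(t+1))\ge0 .
\end{aligned}
\end{equation}
At $x_0$ we have $u\in[1.9,3]$ and $w\in[1.25,3]$. Hence $\hat g(0)\ge0$ and $f(x_0)\le27/2$, and \eqref{eq:pump} holds for all $t$. Whenever $u\ge u_J$, the inequality $\hat g_2\ge0$ gives $w\ge0$, so $\hat g_1\le2u$.

\emph{Crossing a level.} Let $t_i$ be the first $t$ with $u(t+1)<u_i$. For $t\le t_J$ we have $f(x(t))\ge\sqrt\eta/2>\eta f(x_0)$. So $N\ge t_J$, and we may assume that $t_J$ is finite.

At time $t_i$, the variable $u$ falls by at most $\epsilon\hat g_1/\hat D_1\le u/(K\hat D_1)$. Consequently
\begin{equation}\label{eq:window}
u_i\le u(t_i)\le u_i\big(1+2/(K\hat D_1(t_i))\big).
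\end{equation}
Using $\hat D_1\ge1$ in \eqref{eq:window} shows that $\Delta\le3/K$ on $[u-\mu,u+\mu]$, so $\hat D_1\ge\sqrt K$. Using this bound in \eqref{eq:window} shows that $\Delta\le3K^{-3/2}$ on the same interval, so $\hat D_1\ge K$. Since $u$ decreases at this step, $s\hat g_2/\hat D_2<\hat g_1/\hat D_1$. We conclude that
\begin{equation}\label{eq:gate}
\hat g_2(t_i)\le5u_i/(sK).
\end{equation}

\emph{The waiting time.} Since $x_2$ does not increase, \eqref{eq:window} gives
\[
x_1(t_i)-x_1(t_{i+1})\ge u(t_i)-u(t_{i+1})\ge(p-2/K)u_i\ge pu_i/2 .
\]
Suppose that $t_{i+1}-t_i\le1/(4\epsilon)$. Then $(1-2\epsilon)^{t_{i+1}-t_i}\ge\frac12$, and \eqref{eq:pump} yields
\[
\hat g_2(t_{i+1})\ge bpu_i/4=7u_i/(sK),
\]
which contradicts \eqref{eq:gate}. Hence $N\ge J/(4\epsilon)\ge\log(1/\eta)/(64p\epsilon)$. Substituting the value of $p$ completes the proof.
\end{proof}

For these steps ZO-JADE therefore needs $\Omega(\delta^2\kappa^{3/2}\log(1/\eta))$ iterations, while gradient descent needs $O(\kappa\log(1/\eta))$. Every Hessian of this cost becomes strictly diagonally dominant after a diagonal rescaling. A rate independent of $\kappa$ thus does not follow from diagonal dominance when the weights may depend on the point.

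\section{Conclusion}

A diagonal that approximates the Hessian well at every point need not give fast global convergence. In dimension at least $\min\{\delta^2\kappa,\delta^{-2}\log^2\kappa\}$, a relative error $\delta$ costs the Jacobi flow a factor $\Theta(1+\delta^2\kappa)$ in the worst case, and ZO-JADE with a small radius inherits the loss. For fixed $d\ge2$ and $\delta$, our results place the exponent of $\kappa$ between $\max\{\frac12,1-960/(\delta\sqrt d)\}$ and $1$. Its exact value remains open. Our upper bound covers the slow dynamics only, and the consensus transient of agents with different costs would need a separate analysis.

\appendix

\section{Moving one coordinate at a time}\label{app:steer}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
\emph{Step 1: a staircase.} Cut $\Pi$ into short straight pieces. For a piece from $a$ to $a+v$, put
\[
\ell_j=D_j(a),\qquad\gamma_j=G_j(a),\qquad\theta_j=\frac{5\ell_j}{K}\le\frac1{4d},\qquad
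\lambda_j=v_j-\frac{\sum_k\theta_kv_k}{1+\sum_k\theta_k}.
\]
Direct substitution gives $v=\sum_j\lambda_j(e_j+\theta_j\one)$. Since $v$ is balanced, $\lambda_j\ge v_j-\sigma(v)/(4d)\ge v_j/2$. Replace the piece by the $d$ consecutive edges $\lambda_j(e_j+\theta_j\one)$. They lie in the box with corners $a$ and $a+v$.

Each new edge carries data $(j,\ell,\gamma,\theta,\lambda)$. If the pieces are short enough, then on each edge
\begin{equation}\label{eq:frozen}
0.9\ell<D_j<1.1\ell,\qquad G_j<1.1\gamma,\qquad0<G_k<2G_{k'}\quad\text{for all }k,k'.
\end{equation}
The sum of $\lambda\ell/\gamma$ over all edges is at least half of a Riemann sum for $W$. So we may also assume that
\begin{equation}\label{eq:riemann}
\sum_{\text{edges}}\lambda\ell/\gamma\ge2W/5 .
\end{equation}

\emph{Step 2: the layers.} Let $p=a_0,\dots,a_L=p'$ be the vertices of the staircase. For $\sigma(p)\le\sigma(x)\le\sigma(p')$, let $\pi(x)$ be the point of the staircase with the same value of $\sigma$, and let $w(x)=x-\pi(x)$. Choose $\omega\in(0,\zeta)$ so small that, for each edge $[a_i,a_{i+1}]$, we have $\omega\le\lambda/20$ and \eqref{eq:frozen} holds on the compact set
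\[
U_i=\{x:\ \sigma(a_i)\le\sigma(x)\le\sigma(a_{i+1}),\ \|w(x)\|_\infty\le2\omega\}.
\]
Put $\omega_i=\omega(6d)^{i-L}$. Choose a cutoff $\chi_i$ supported in the interior of $U_i$ and equal to $1$ where
\[
\sigma(a_i)+\omega_i\le\sigma(x)\le\sigma(a_{i+1})-\omega_i,\qquad\|w(x)\|_\infty\le\omega .
\]
For this edge, put $\nu=\theta/(1+\theta)$ and $\xi_k(x)=(x-a_i)_k-\nu(x-a_i)_j$ for $k\ne j$. Then $4\ell/K<\nu<5\ell/K$, and each $\xi_k$ vanishes on the edge. On $U_i$ we have $\xi_k=w_k-\nu w_j$ and $\sigma(w)=0$, so $\sum_{k\ne j}\xi_k=-(1+(d-1)\nu)w_j$. It follows that
\begin{equation}\label{eq:norms}
\max_{k\ne j}|\xi_k|\le2\|w\|_\infty,\qquad\|w\|_\infty\le d\max_{k\ne j}|\xi_k| .
\end{equation}

We have $\nu^2dK\le25\ell^2d/K\le0.9\beta^2\ell$. We can therefore apply Lemma~\ref{lem:layer} with $0.9\ell$ in place of $\ell$, with the cutoff $\chi_i$, and with the shifted functions $\xi_k-5\omega_i$. Use a tolerance at most $\min\{\zeta,\omega_0,\beta/2\}$. Let $F$ and $A$ be the sums of the resulting functions and fields, whose supports lie in disjoint slabs. By compactness, we can take the tolerance so small that $\tilde G=-\nabla(f+F)$ also satisfies the inequalities for $G$ in \eqref{eq:frozen} on each $U_i$.

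On $\operatorname{supp}\chi_i$ we have $0.9\ell v_j^2\le v^TDv$, and everywhere $\|v\|^2\le2v^TDv$. Lemma~\ref{lem:layer}(iii) now gives
\[
|v^T(H+\nabla^2F-D-A)v|\le(11\beta+2\beta+\beta)\,v^T(D+A)v .
\]
This proves (i) with $\Lambda=D+A$. By \eqref{eq:close}, the diagonal $\tilde D$ of the new Hessian satisfies $\frac34\Lambda\le\tilde D\le\frac54\Lambda$.

\emph{Step 3: the flow stays near the staircase.} On $U_i$, all velocities $\dot x_k=\tilde G_k/\tilde D_k$ are positive and bounded away from zero, and $A_j=0$. Consider a point where $\chi_i=1$. If $\xi_k=5\omega_i$ there, then $A_k=K$, and
\[
\frac{\dot x_k}{\dot x_j}\le2\cdot\frac{\frac54\cdot1.1\ell}{\frac34K}<\frac{4\ell}K<\nu,\qquad\text{so }\dot\xi_k<0 .
\]
If $\xi_k=-5\omega_i$, then $A_k=0$, and
\[
\frac{\dot x_k}{\dot x_j}\ge\frac12\cdot\frac{\frac34\cdot0.9\ell}{\frac54M}>\frac{\ell}{4M}>\nu,\qquad\text{so }\dot\xi_k>0 .
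\]

We show by induction that the flow reaches the hyperplane $\sigma=\sigma(a_i)$ with $\|w\|_\infty\le\omega_i$. This is clear for $i=0$. Suppose it holds for some $i<L$. While $\sigma$ increases by $\omega_i$, each coordinate of $x$ and of $\pi(x)$ increases by an amount in $[0,\omega_i]$. So the flow reaches $\sigma=\sigma(a_i)+\omega_i$ with $\|w\|_\infty\le2\omega_i$, and hence with $|\xi_k|\le4\omega_i$ for all $k\ne j$.

From there until $\sigma=\sigma(a_{i+1})-\omega_i$, we claim that every $|\xi_k|$ stays below $5\omega_i$. Up to a first time of equality, \eqref{eq:norms} gives $\|w\|_\infty\le5d\omega_i<\omega$, so $\chi_i=1$. The two strict inequalities for $\dot\xi_k$ then exclude such a time. The final increase of $\sigma$ by $\omega_i$ leaves $\|w\|_\infty\le(5d+1)\omega_i\le\omega_{i+1}$. Throughout, $\|w\|_\infty\le\omega$, so the flow can leave $U_i$ only through $\sigma=\sigma(a_{i+1})$. This completes the induction. At the last hyperplane, $\|x-p'\|_\infty\le\omega<\zeta$.

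\emph{Step 4: the time.} While the flow crosses $U_i$, the coordinate $x_j$ advances by at least $\lambda-2\omega\ge0.9\lambda$. Its speed is at most $1.1\gamma/(\frac34\cdot0.9\ell)$. The crossing therefore takes time at least $\lambda\ell/(2\gamma)$. Summing and using \eqref{eq:riemann} proves (ii).
\end{proof}

\section{Properties of the layered costs}

\subsection{A single family of layers}\label{app:layers}

For every $\vartheta>0$ there is an even $Z\in C_c^\infty((-1,1))$ with
\begin{equation}\label{eq:profile}
Z''=1\text{ near }0,\qquad-\vartheta\le Z''\le1 .
\end{equation}
To construct it, let $Z''$ be a narrow even bump of height one, minus a shallow even bump of the same mass supported away from it. The primitive of $Z''$ is odd and compactly supported, so its primitive is also compactly supported.

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
For $\rho>0$ define
\[
F=K\chi\sum_{k\ne j}\rho^2Z(\xi_k/\rho),\qquad A_k=K\chi\max\{Z''(\xi_k/\rho),0\}\quad(k\ne j).
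\]
For fixed $Z$, both $F$ and $\nabla F$ are uniformly $O(\rho)$ as $\rho\to0$. So is every term of $\nabla^2F$ that contains a derivative of $\chi$. Therefore
\[
\Big|v^T\nabla^2Fv-\sum_{k\ne j}A_k(v_k-\nu v_j)^2\Big|\le\big(2dK\vartheta+O(\rho)\big)\|v\|^2 .
\]
Choose first $\vartheta$ and then $\rho\le\zeta$ so small that this error is at most $\zeta\|v\|^2$ and (i) holds. Property (ii) follows from \eqref{eq:profile}. Since $\nu^2\sum_kA_k\le\beta^2\ell$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{k\ne j}A_k(v_k-\nu v_j)^2-v^TAv\Big|\le2\beta\sqrt{\ell v_j^2\cdot v^TAv}+\beta^2\ell v_j^2\le2\beta(\ell v_j^2+v^TAv).
\]
This proves (iii).
\end{proof}

\subsection{Nested layers}\label{app:nested}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Write $t_s=(3/4)^s$. We may assume $\zeta\le\min\{\beta,t_S/10\}$. Put $\psi=\beta/(2\sqrt d)$, so that $d\psi\ge8$ when $r\ge1$.

For $i=0,\dots,r$ we construct a diagonal field $A^{(i)}\le4^iI$ and a balanced path through $p_0,\dots,p_S$. Some edges of the path are called \emph{active}. We maintain two properties.
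\begin{enumerate}[label=(\alph*)]
\item Each active edge is parallel to $\one$. It has an exceptional index $j_0$ and an open neighborhood $U$ on which $A^{(i)}_k=4^i$ for all $k\ne j_0$.
\item The active edges between $p_s$ and $p_{s+1}$ have total length at least $q^i\,dt_s/4$.
\end{enumerate}
For $i=0$, take $A^{(0)}=I$ and the active edges $[p_s,p_{s+1}]$, with $j_0=1$. To pass from level $i-1$ to level $i$, we modify each active edge in three stages.

\emph{First zigzag.} We have $\sum_j(e_j+\psi\one)=(1+d\psi)\one$. Replace the edge by a zigzag with the same endpoints that cycles through the $d$ directions $e_j+\psi\one$ with equal lengths. Take it fine enough to stay in $U$. The edges with $j=j_0$ are not changed again.

\emph{Layers.} Consider an edge of the zigzag with $j\ne j_0$. Let $\Sigma$ be its closed middle part of relative length $1-1/d$. Choose a cutoff that equals $1$ near $\Sigma$ and is supported in the intersection of $U$ with the slab of this edge. With $\nu=\psi/(1+\psi)$, choose the constants $b_k$ so that all $\xi_k$ vanish on the edge. Since $\nu^2d4^i\le\beta^24^{i-1}$, Lemma~\ref{lem:layer} applies with $K=4^i$, $\ell=4^{i-1}$ and tolerance $\zeta/r$. The resulting field has $A_k=4^i$ for all $k\ne j$ on an open neighborhood $U'$ of $\Sigma$.

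\emph{Second zigzag.} We have
\[
e_j+\psi\one=(e_j+\one/d)+(\psi-1/d)\one .
\]
Replace $\Sigma$ by a zigzag inside $U'$, with the same endpoints, that alternates between these two vectors. Its edges parallel to $\one$ are the new active edges, and their exceptional index is $j$.

Let $F^{(i)}$ and $A^{(i)}$ be the sums of the functions and fields introduced at level $i$. The supports of the summands lie in disjoint slabs, so $A^{(i)}\le4^iI$ and (a) holds. The directions $\one$, $e_j+\psi\one$ and $e_j+\one/d$ are all balanced. The fraction of active length that is retained is
\[
\Big(1-\frac1d\Big)^2\,\frac{d\psi-1}{d\psi+1}\ge1-\frac2d-\frac2{d\psi}\ge1-\frac4{d\psi}=q,
\]
which gives (b).

Let $\Pi$ be the final path, $F=\sum_{i=1}^rF^{(i)}$ and $\Lambda=\sum_{i=0}^rA^{(i)}$. Then $|F|,\|\nabla F\|\le\zeta$. On the support of a level-$i$ cutoff with index $j$ we have $A^{(i-1)}_j=4^{i-1}$, because the support lies in $U$ and $j\ne j_0$. Lemma~\ref{lem:layer}(iii) thus gives, everywhere,
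\[
|v^T(\nabla^2F^{(i)}-A^{(i)})v|\le2\beta\,v^T(A^{(i-1)}+A^{(i)})v+(\zeta/r)\|v\|^2 .
\]
When we sum over $i$, each field appears at most twice on the right. Hence $H$ is $5\beta$-close to $\Lambda$, whatever the number of levels. Since $I\le\Lambda\le\frac43\,4^rI$ and $5\beta\le\frac1{12}$, it follows from \eqref{eq:close} that $H$ is $11\beta$-close to $D$ and that $\frac{11}{12}I\le D\le2\cdot4^rI$.

Every coordinate increases along $\Pi$. So between $p_s$ and $p_{s+1}$ we have $-x_k\in[\frac34t_s,t_s]$, and hence $G_k\in[0.65\,t_s,1.1\,t_s]$. This verifies $0<G_k<2G_j$. On an active edge, $dx_k=d\sigma/d$, and at least $d-1$ entries of $D$ are at least $\frac{11}{12}4^r$. The other edges contribute nonnegatively to $W$. By (b),
\[
W\ge\sum_{s=0}^{S-1}\frac{11}{12}\,4^r\cdot\frac{d-1}{d}\cdot\frac1{2t_s}\cdot\frac{q^rdt_s}4\ge\frac{Sd(4q)^r}{18}.\qedhere
\]
\end{proof}

\subsection{Steps that are not small}\label{app:steps}

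\begin{proof}[Proof of Corollary~\ref{cor:steps}]
The proof of Theorem~\ref{thm:main} provides a cost $f_1\in\cF_d(\kappa,\delta)$ and a point $x_0$ with $T(f_1,x_0,\eta)=\Omega(R\log(1/\eta))$. Padding with terms $x_k^2/2$ if necessary, we have $\frac12I\le\nabla^2f_1\le\frac\kappa2I$, and $f_1=\frac12\|x\|^2$ near the origin. By Lemma~\ref{lem:reduction}, there is $\epsilon_0>0$ such that $\epsilon N\ge T/2$ for all $\epsilon\le\epsilon_0$ and all $\mu$ below a fixed threshold.

We use the extra coordinate for $\epsilon\in[\epsilon_0,1]$. Fix $\epsilon_*$ in this interval, and put
\[
B=\frac\kappa2,\qquad N_*=\Big\lfloor\frac{B\log(1/\eta)}{4\epsilon_*}\Big\rfloor,\qquad u_t=\Big(1-\frac{\epsilon_*}B\Big)^t .
\]
For $t\le N_*$ we have $u_t^2\ge16^{-\epsilon_*t/B}\ge\eta^{\log2}>\eta$. Take $Z$ as in \eqref{eq:profile} with $\vartheta=1/(2B)$, and let
\[
\varphi_*(u)=\tfrac12u^2+(B-1)\sum_{t=0}^{N_*}\rho^2Z\big((u-u_t)/\rho\big).
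\]
For small $\rho$ the bumps have disjoint supports in the interior of a compact interval $J_*\subset(0,\infty)$. Then $\frac12\le\varphi_*''\le B$, $\varphi_*'(u_t)=u_t$ and $\varphi_*''(u_t)=B$. For small $\rho$ we also have $\varphi_*(u_t)>\eta\varphi_*(1)$ for all $t\le N_*$.

With exact derivatives and step $\epsilon_*$, the iteration from $1$ visits the points $u_t$. By continuity, for all $\epsilon>\epsilon_*/2$ in a neighborhood of $\epsilon_*$ and all small $\mu$, the iterates of \eqref{eq:iter} up to time $N_*$ have relative gap above $\eta$, and their query points lie in $J_*$. For these parameters $N\ge N_*+1$, so $\epsilon N\ge\frac\kappa{16}\log(1/\eta)$.

Finitely many such neighborhoods cover $[\epsilon_0,1]$. Replace each of the corresponding functions by $a^2\varphi_*(u/a)$, which scales iterates and admissible radii by $a$. Choose the factors $a$ so that the intervals $aJ_*$ are disjoint. Let $\varphi$ be $\frac12u^2$ plus all the rescaled bumps, and let $f(x,u)=f_1(x)+\varphi(u)$.

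Then $f\in\cF_{d+1}(\kappa,\delta)$, and the iteration decouples into two blocks. For small $\mu$, a block started at zero stays there. Start at $(x_0,0)$ if $\epsilon\le\epsilon_0$, and at the appropriate point $(0,a)$ otherwise. Only finitely many upper bounds on $\mu$ have been imposed. Since $R\le3\kappa$, the corollary follows.
\end{proof}

\end{document}
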